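# Phase-Coded Gradients: Federated Learning in Polylogarithmically Many Rounds without Drift Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients train a model in turn, or take several local steps, a constant step size leaves a bias and a decaying one converges at a polynomial rate. The usual remedies add accumulators, control variates or surplus variables. We ask whether a code alone, meaning a data-independent sequence of coefficients that multiply the gradients, can remove the bias.

Real codes cannot. If some client is missing from every round and no mean step exceeds $1/(2\mu)$, where $\mu$ is the strong convexity constant, then no combination of descent and ascent beats a polynomial rate, even for least squares. Complex codes can. We give an explicit code under which incremental gradient descent, and federated averaging with privately chosen local schedules, reach accuracy $\varepsilon$ on strongly convex analytic losses in $O(\log^{10}(1/\varepsilon))$ cycles. More generally, the code makes every consistent holomorphic one-step method reproduce its exact flow with polylogarithmically many steps. For least squares with two outputs, it runs in real arithmetic with no additional storage.

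**Keywords:** federated learning, gradient coding, incremental gradient methods, composition methods.

## 1 Introduction

The FLUE algorithm of Atallah [1] multiplies local gradients by the entries of an encoding matrix and uses both descent and ascent steps. That work suggests that a good encoding can accelerate learning considerably, and it names the removal of coordination among clients as a goal. In its analysis, however, the code affects only the constant in a rate $O(\ln k/\sqrt{k})$, and the algorithm also stores several models and surplus variables. We isolate the encoding and ask how much it can achieve by itself.

The obstacle is client drift. Gradient coding [2] recovers the full gradient from local gradients evaluated at one point. If the model moves between evaluations, decoding is inexact. For the incremental gradient method, the distance to the optimum after $K$ passes is $O(1/K)$, and this is tight for standard step-size rules [3, 4]. Federated averaging [5] has a similar bias, which control variates remove [6]. Negative step sizes help in minimax problems [7], while recent lower bounds for gradient descent extend to them [8].

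The closest earlier work concerns composition methods in numerical analysis; see the survey [9]. Suzuki's recursion [10] reaches order $p$ with $2^{\Theta(p)}$ factors, and optimizing $p$ gives $\exp(O(\sqrt{\log(1/\varepsilon)}))$ factors for accuracy $\varepsilon$ [11]. Complex coefficients appear in [10, 12, 13], and for Euler steps in [14]. We know of no published composition, real or complex, that attains polylogarithmic length for general problems. Extrapolation does attain such a cost, but it stores and combines several trajectories.

Our construction is not recursive. Two earlier ideas guided it. Uhrig's pulse sequence satisfies exponentially many noncommutative conditions with few pulses [15, 16]. Perturbations that contain only positive frequencies cannot resonate, as in Gasymov's potentials [17]. The new step makes this second mechanism survive discretization while the model still advances.

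### 1.1 Key Contributions

- An explicit code of length $O(p^9)$ satisfies all the exponentially many order conditions up to order $p$, with superexponentially small residuals (Theorem 1).
- The code makes any consistent holomorphic training procedure follow the gradient flow of the global loss to accuracy $O(2^{-p})$. Convexity is not needed (Theorem 2).
- Strongly convex analytic problems are solved in polylogarithmically many cycles, without drift correction and without agreement on local schedules (Theorem 3).
- Real descent and ascent codes with mean steps at most $1/(2\mu)$ are limited to polynomial rates (Theorem 4).

Section 2 gives the setup and Section 3 the algorithm. Sections 4 and 5 state the convergence results and rates, and Section 6 concludes. Appendices A–D contain the proofs.

## 2 Problem Setup

There are $n$ clients, and the problem is

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).
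$$

Given a matrix $B$ fixed in advance, the *coded gradient iteration* is

$$
x_t=x_{t-1}-\frac1n\sum_{i=1}^n B_{t,i}\nabla f_i(x_{t-1}). \tag{1}
$$

A zero entry means that the client is absent from that round.

Our upper bounds apply more generally. A *cycle* is a map $T(h,x)$ that returns the model obtained from $x$ by one pass of a training procedure with step-size parameter $h$.

**Assumption 1.** Let $x(t)$ solve $\dot x=-\nabla f(x)$ with $x(0)=x_0$. Let $\mathcal U\subset\mathbb C^d$ consist of the points at distance less than $r$ from this trajectory.

- **(a)** The function $f$ is $\mu$-strongly convex with minimizer $x^*$. Moreover $\|x_0-x^*\|\le R$ and $0<r\le R$.
- **(b)** The map $T$ is holomorphic on $\{|h|<r/G\}\times\mathcal U$ and satisfies $\|T(h,x)-x\|\le G|h|$ there.
- **(c)** For real $x\in\mathcal U$, we have $\partial_hT(0,x)=-\nabla f(x)$.

Put $\kappa=G/(\mu r)$. Cauchy's estimate gives $\|\nabla^2f(x(t))\|\le G/r$, so $\kappa\ge1$.

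Suppose each $\nabla f_i$ extends holomorphically, with norm at most $G$, to the $2r$-neighborhood of the trajectory. Least squares and regularized logistic regression have this property for suitable $r$ and $G$. Then (b) and (c) hold for the following cycles.

1. **Incremental gradient descent.** Apply $x\leftarrow x-(h/n)\nabla f_i(x)$ for $i=1,\dots,n$. This is (1) with one nonzero entry per row.
2. **Federated averaging.** Client $i$ takes local steps of sizes $h\gamma_{i,1},\dots,h\gamma_{i,E_i}$, and the server averages the results. The client fixes $E_i$ and the fractions $\gamma_{i,l}\ge0$ privately, subject only to $\sum_l\gamma_{i,l}=1$.
3. **Clustered training.** Clusters are visited in a fixed order, and a cluster of $n_c$ clients runs federated averaging with parameter $hn_c/n$.

In each case, the total movement along any chain of local steps is at most $G|h|<r$. The local functions need not be convex.

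## 3 Main Algorithm

### 3.1 Initialization

Given an accuracy $0<\varepsilon\le r$, set

$$
\tau=\frac{r}{160G},\qquad
\nu=\left\lceil160\kappa\log\frac{2R}{\varepsilon}\right\rceil,\qquad
p=\left\lceil\log_2\frac{6\kappa\nu r}{\varepsilon}\right\rceil. \tag{2}
$$

Form the code $h_1,\dots,h_L\in\mathbb C$ of Section 3.4. It depends only on $p$.

### 3.2 General Form

> **Algorithm 1.** Start from $x=x_0$ and repeat the following block $\nu$ times:
>
> for $j=1,\dots,L$, set $x\leftarrow T(\tau h_j,x)$.

Only the step size of the underlying procedure has changed. Descent and ascent correspond to the phases $+1$ and $-1$, and the code uses the phases between them as well.

### 3.3 Special Form

Consider least squares with two outputs,

$$
f_i(X)=\tfrac12\|F_iX-Y_i\|_F^2,\qquad X=[x^+\ \ x^-]\in\mathbb R^{d\times2}.
$$

Identify $X$ with $x^++\mathrm i x^-$. The gradient is then complex affine, and a step of size $u+\mathrm iv$ is the real update

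$$
X\leftarrow X-\nabla f_i(X)\begin{pmatrix}u&v\\-v&u\end{pmatrix}. \tag{3}
$$

Thus Algorithm 1 becomes a real $2\times2$ encoding of the gradients, and it stores only the model. Any even number of outputs is handled in pairs.

### 3.4 Forming the Code

Fix an integer $p\ge2$. Let $N$ be the least even integer $N\ge6$ such that

$$
2p\,(8E)^p\,2^{-N/2}\le(2p)^{-p},\qquad\text{where }E=4000\,pN. \tag{4}
$$

Then $N=O(p\log p)$. Put

$$
a=1-\frac1N,\qquad c=\frac1{2pN},\qquad \eta=\frac1{32pN^5}.
$$

Writing $z=e^{\mathrm i\varphi}$, define

$$
s(\varphi)=(1+a^2)\varphi-2a\sin\varphi,\qquad
w(\varphi)=s'(\varphi)=(1-az)(1-a/z),
$$

$$
\rho(\varphi)=\left(\frac{\sin c\varphi}{c\varphi}\right)^{N},\qquad
g(\varphi)=-\rho(\varphi)\,z\left(\frac{a-z}{1-az}\right)^{N}.
$$

On the real line, $0<w\le4$ and $|g|=\rho\le1$. For each $j\in\mathbb Z$, let $\varphi_j$ be the real solution of $s(\varphi_j)=j\eta$. Retain the indices with $|\varphi_j|\le2/c$, and set

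$$
h_j=\frac{\eta\,g(\varphi_j)}{Z},\qquad
Z=\sum_{j\text{ retained}}\eta\,g(\varphi_j). \tag{5}
$$

Relabel the retained indices $1,\dots,L$ in increasing order. Appendix A shows that $Z\ne0$.

**Remark 1.** Each factor has a separate role. Sums over the nodes resemble integrals against $w\,d\varphi$, and $w$ has a pole at $z=0$. This pole cancels the factor $z$ in $g$, so the first power of $g$ has nonzero mean and the model advances. Higher powers, which carry the drift, contain only positive frequencies and cancel. The envelope $\rho$ removes boundary effects.

Replacing sums by integrals introduces derivatives divided by $w$. These have poles at $z=a$, which would destroy the cancellation. The Blaschke factor $((a-z)/(1-az))^N$ removes those poles. Because $a$ is close to $1$, it reduces the advance only by the constant factor $a^N$.

## 4 Convergence Analysis

For a sequence $\alpha=(\alpha_1,\dots,\alpha_m)$ of positive integers, write $|\alpha|=\sum_q\alpha_q$ and

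$$
M_\alpha=\sum_{j_1<\dots<j_m}h_{j_1}^{\alpha_1}\cdots h_{j_m}^{\alpha_m}.
$$

Sums of this kind are the standard way to express the order conditions of a composition method [9].

**Theorem 1 (Fundamental theorem).** The code (5) has length $L=O(p^8\log^6p)=O(p^9)$ and satisfies

$$
\sum_jh_j=1,\qquad \sum_j|h_j|\le40.
$$

Moreover, $|M_\alpha|\le(2p)^{-p}$ whenever $|\alpha|\le p$ and some part of $\alpha$ is at least $2$.

**Theorem 2 (One block).** Let $T$ be holomorphic on $\{|h|<r/G\}\times\{\|x-y\|<r\}$, with $\|T(h,x)-x\|\le G|h|$. Let $\Phi_t$ be the flow of $V=\partial_hT(0,\cdot)$. For $|t|\le r/(80G)$,

$$
\big\|T(th_L,\cdot)\circ\dots\circ T(th_1,\cdot)(y)-\Phi_t(y)\big\|\le3r\,2^{-p}.
$$

The bound is independent of the dimension and holds in every norm. It applies to sequential training of networks with analytic activations and loss, to Euler's method, and to the Lie–Trotter splitting of matrices. In each case, $O(\log^9(1/\varepsilon))$ steps give accuracy $\varepsilon r$.

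## 5 Convergence Rate

**Theorem 3 (Complex codes).** Under Assumption 1, Algorithm 1 returns a point within $\varepsilon$ of $x^*$ after

$$
O\!\left(\kappa\log^{10}\frac{2\kappa R}{\varepsilon}\right)
$$

cycles, with an absolute implied constant. The same holds for the real update (3) when $\frac1n\sum_iF_i^\top F_i\succeq\mu I$.

**Remark 2.** The dependence on $\varepsilon$ is optimal up to the power of the logarithm. Take every $f_i(x)=\lambda x^2/2$ with $\lambda\in[1,2]$. After $K$ rounds of (1), $x_K=P(\lambda)x_0$, where $\deg P\le K$ and $P(0)=1$. Chebyshev's extremal inequality, applied to $\operatorname{Re}P$, gives $\max_{[1,2]}|P|\ge6^{-K}$.

**Theorem 4 (Real codes).** Let $n\ge2$. Let $B\in\mathbb R^{K\times n}$ have a zero in every row and row means at most $1/2$. There are quadratic losses on $\mathbb R^2$ and a starting point satisfying

$$
\tfrac12I\preceq\nabla^2f_i\preceq\tfrac52I,\qquad \mu=1,\qquad
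\|\nabla f_i(x^*)\|\le\tfrac12,\qquad \|x_0-x^*\|\le1,
$$

for which iteration (1) has

$$
\|x_K-x^*\|\ge\frac1{1024\,n^4K^3}.
$$

Theorem 4 does not restrict ascent steps or individual coefficients. On its instances, the incremental cycle satisfies Assumption 1 with $r=R=1$ and $G=8$. The steps of Algorithm 1 obey the same cap in modulus, since $|\tau h_j|\le1/(4\mu)$.

The lower bound also holds with two outputs, because scalar real codes update the columns separately. Thus scalar and $2\times2$ real encodings are separated on the same problems, with the same storage and the same participation pattern.

## 6 Conclusion

Encoding alone can reduce the cost of sequential federated training from polynomial to polylogarithmic in $1/\varepsilon$. Within the step-size range of Theorem 4, descent and ascent cannot do this, while general phases can. One public code serves every procedure that satisfies Assumption 1.

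The result has limits. The exponent and constants are far from practical, and we have not obtained a linear rate. The losses must be analytic, and the same procedure must be used in every cycle. Outside Section 3.3, a complex model occupies two real vectors, which would also suffice to accumulate a full gradient. There the result shows what coefficients can do to an unchanged procedure, and it does not save memory. We make no privacy claim.

It remains open whether real steps longer than $1/(2\mu)$ can evade Theorem 4. It is also open whether the residuals in Theorem 1 can be made exactly zero at polynomial length.

## Appendix A: The Fundamental Theorem

### A.1 Auxiliary Functions

Put $J=N/2$ and $D=w^{-1}\partial_\varphi$. On the real line, $D=d/ds$. Define $b_l$ by $t/(e^t-1)=\sum_{l\ge0}b_lt^l$, so that $|b_l|\le1$.

We use the Euler–Maclaurin formula in the following form. If $F,F',\dots,F^{(J)}$ are continuous and $O((1+s^2)^{-1})$, then

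$$
\left|\eta\sum_{l<j}F(l\eta)-\int_{-\infty}^{j\eta}F\,ds-\sum_{l=1}^Jb_l\eta^lF^{(l-1)}(j\eta)\right|
\le\eta^J\int_{\mathbb R}|F^{(J)}|\,ds. \tag{6}
$$

Fix $\alpha=(\alpha_1,\dots,\alpha_m)$ with $k=|\alpha|\le p$, and let $k_q=\alpha_1+\dots+\alpha_q$. Starting from $U_0=1$, define sums over all nodes, before truncation:

$$
U_q(j)=\sum_{l<j}\eta\,g(\varphi_l)^{\alpha_q}U_{q-1}(l).
$$

Their analytic counterparts are $u_0=1$ and

$$
F_q=g^{\alpha_q}u_{q-1},\qquad
u_q(\varphi)=\int_{-\infty}^0(F_qw)(\varphi+t)\,dt+\sum_{l=1}^Jb_l\eta^lD^{l-1}F_q(\varphi). \tag{7}
$$

We will show that $u_m(+\infty)=0$ when some part is at least $2$, and that $U_m$ is close to $u_m$.

The inequality $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,|\zeta|^{-1})$ gives

$$
|\rho(\varphi)|\le\frac{2e^{|\operatorname{Im}\varphi|/(2p)}}{1+c^2(\operatorname{Re}\varphi)^2}. \tag{8}
$$

Write $I_\rho=\int_{\mathbb R}\rho\,d\varphi$.

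**Lemma 1.** We have $1\le I_\rho\le4/c$ and

$$
\sum_{j\in\mathbb Z}\eta|g(\varphi_j)|\le5I_\rho\le E,\qquad
\sum_{|\varphi_j|>2/c}\eta|g(\varphi_j)|\le2^{-J}E.
$$

**Proof.** On $[-1,1]$, $\rho\ge1-Nc^2/6\ge1/2$. On the whole line, $\rho\le\min(1,(c\varphi)^{-2})$. This gives the bounds on $I_\rho$.

The function $\rho$ is unimodal between consecutive zeros. Its total variation is therefore at most $2+4\sum_{l\ge1}(\pi l)^{-2}<3$. Comparing the Riemann sum in $s$ with its integral gives

$$
\sum_j\eta\rho(\varphi_j)\le\int\rho w\,d\varphi+3\eta\le4I_\rho+3\eta\le5I_\rho.
$$

For $\rho_2=(\sin c\varphi/c\varphi)^2$, the same argument bounds the sum by $17/c$. When $|\varphi|>2/c$, we have $\rho\le2^{2-N}\rho_2$. The tail is thus at most $68\cdot2^{-N}/c\le2^{-J}E$. ∎

### A.2 Exact Cancellation

Let $\Omega=\{\operatorname{Im}\varphi>-1/(2N)\}$. The function $g$ is holomorphic on $\Omega$. The zeros of $w$ in $\Omega$ are simple and lie at $2\pi l+\mathrm i\log(1/a)$, $l\in\mathbb Z$. At each of them, $g$ vanishes to order at least $N$.

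Let $\mathcal B(\lambda)$ be the class of holomorphic functions on $\Omega$ that are $O(e^{\lambda\operatorname{Im}\varphi})$ on every half-plane $\{\operatorname{Im}\varphi\ge y_0\}\subset\Omega$. Define $\mathcal E(\lambda)$ in the same way, with the additional factor $(1+(\operatorname{Re}\varphi)^2)^{-1}$. The implied constants in this subsection may depend on all parameters. These classes have five properties.

1. They increase with $\lambda$, and $\mathcal E(\lambda)\mathcal B(\lambda')\subset\mathcal E(\lambda+\lambda')$.
2. Differentiation preserves $\mathcal E(\lambda)$, by Cauchy's estimate.
3. If $F\in\mathcal E(\lambda)$ and $F/w$ is holomorphic, then $F/w\in\mathcal E(\lambda)$. Indeed, $|w|$ is bounded below outside discs of radius $1/(2N)$ about its zeros, and the maximum principle applies inside those discs.
4. If $F\in\mathcal E(\lambda)$, then $\int_{-\infty}^0F(\varphi+t)\,dt$ belongs to $\mathcal B(\lambda)$.
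5. If $F\in\mathcal E(\lambda)$ with $\lambda<0$, then $\int_{\mathbb R}F=0$. To see this, move the contour to $\mathbb R+\mathrm iy$ and let $y\to\infty$.

**Lemma 2.** Every $u_q$ is holomorphic on $\Omega$. If some part of $\alpha$ is at least $2$, then $u_m(+\infty)=0$. If $\alpha=(1)$, then $u_1(+\infty)=a^{N+1}I_\rho$.

**Proof.** By (8), $g\in\mathcal E(\frac1{2p}-1)$. Also $w\in\mathcal B(1)$. We prove by induction that

$$
u_q\in\mathcal B(\lambda_q),\qquad \lambda_q=\frac{k_q}{2p}-(k_q-q).
$$

This holds for $q=0$. The induction hypothesis gives $F_q\in\mathcal E(\lambda_q-1)$ and $F_qw\in\mathcal E(\lambda_q)$. Hence the integral in (7) lies in $\mathcal B(\lambda_q)$.

Since $u_{q-1}$ is holomorphic, $F_q$ vanishes to order at least $N=2J$ at every zero of $w$. Each application of $D$ lowers that order by at most two. Thus $D^lF_q$ is holomorphic for $l\le J$, and properties 2 and 3 place it in $\mathcal E(\lambda_q-1)$. This completes the induction.

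The derivative terms in (7) tend to zero along the real axis, so

$$
u_m(+\infty)=\int_{\mathbb R}F_mw\,d\varphi.
$$

If some part is at least $2$, then $k-m\ge1$ and $\lambda_m\le-1/2$. Property 5 shows that the integral is zero.

Finally, $gw=\rho\,\chi(z)$, where

$$
\chi(z)=(1-az)(a-z)\left(\frac{a-z}{1-az}\right)^N,\qquad \chi(0)=a^{N+1}.
$$

Therefore $gw-a^{N+1}\rho\in\mathcal E(\frac1{2p}-1)$, and its integral is zero. ∎

### A.3 Discretization

**Lemma 3.** For $q\le m$,

$$
\sup_j|U_q(j)-u_q(\varphi_j)|\le q\,2^{-J}E^{k_q}.
$$

**Proof.** Put $\sigma=1/(4N^2)$. For $0\le y\le\sigma$, define

$$
\|u\|_y=\sup_{|\operatorname{Im}\varphi|\le y}|u|,\qquad
[F]_y=\sup_{|\operatorname{Im}\varphi|\le y}\big(1+c^2(\operatorname{Re}\varphi)^2\big)|F|.
$$

Since $1-ae^\sigma\ge1/(2N)$, on the strip $|\operatorname{Im}\varphi|\le\sigma$ we have

$$
\frac1{4N^2}\le|w|\le4.
$$

The function $\psi(z)=(a-z)/(1-az)$ has modulus at most one on the unit disc. For $|z|\le e^\sigma\le1+2\sigma$, it satisfies $|\psi'|=(1-a^2)/|1-az|^2\le8N$. Hence $|\psi|\le1+4/N$ there. Together with (8), this gives $[g]_\sigma\le130$.

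Let $\gamma=\sigma/(pJ)=1/(2pN^3)$. The weight in $[\cdot]_y$ changes by a factor of at most two over distance $\gamma$. Cauchy's estimate therefore yields

$$
[DF]_{y-\gamma}\le\frac{8N^2}{\gamma}[F]_y=\frac1{2\eta}[F]_y.
$$

With $\sigma_q=\sigma(1-q/p)$, it follows that

$$
\eta^l[D^lF_q]_{\sigma_q}\le2^{-l}[F_q]_{\sigma_{q-1}}\qquad(0\le l\le J). \tag{9}
$$

Substituting into (7),

$$
\|u_q\|_{\sigma_q}\le\left(\frac{4\pi}{c}+2\eta\right)[F_q]_{\sigma_{q-1}}
\le\frac{13}{c}[F_q]_{\sigma_{q-1}}.
$$

Also $[F_q]_{\sigma_{q-1}}\le130^{\alpha_q}\|u_{q-1}\|_{\sigma_{q-1}}$ and $13\cdot130/c\le E$. Induction gives

$$
\|u_q\|_{\sigma_q}\le\frac{13}{c}[F_q]_{\sigma_{q-1}}\le E^{k_q}.
$$

Now apply (6) to $F_q$ as a function of $s$. By (9), the remainder is at most

$$
\eta^J\int_{\mathbb R}|D^JF_q|\,w\,d\varphi\le2^{-J}E^{k_q}.
$$

Let $e_q$ denote the supremum in the statement. Lemma 1 and the bound $|g|\le1$ on the real line imply

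$$
e_q\le Ee_{q-1}+2^{-J}E^{k_q}.
$$

Since $e_0=0$ and $k_q\ge k_{q-1}+1$, the claim follows. ∎

### A.4 Proof of Theorem 1

Let $\widetilde U_\alpha$ be the sum $U_m(+\infty)$ restricted to retained indices. By Lemma 1, the restriction changes the sum by at most $m2^{-J}E^m$. Lemma 3 and (4) give

$$
|\widetilde U_\alpha-u_m(+\infty)|\le2pE^p2^{-J}\le8^{-p}(2p)^{-p}. \tag{10}
$$

For $\alpha=(1)$, we have $\widetilde U_\alpha=Z$. Since $a^{N+1}\ge1/4$ for $N\ge6$, Lemma 2 gives

$$
|Z|\ge I_\rho/4-1/8\ge I_\rho/8\ge1/8.
$$

Thus the code is well defined, $\sum_jh_j=1$, and $\sum_j|h_j|\le5I_\rho/|Z|\le40$.

If some part is at least $2$, then $u_m(+\infty)=0$. By (10),

$$
|M_\alpha|=\eta^{k-m}|Z|^{-k}|\widetilde U_\alpha|\le(2p)^{-p}.
$$

Finally, the retained interval has length at most $16/c$ in the variable $s$. Hence

$$
L\le1+\frac{16}{c\eta}=O(p^2N^6)=O(p^8\log^6p).\qquad∎
$$

## Appendix B: Convergence Analysis

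**Proof of Theorem 2.** Put $\theta=r/G$ and

$$
\Psi_m(\xi_1,\dots,\xi_m)=T(\xi_m,\cdot)\circ\dots\circ T(\xi_1,\cdot)(y)-y.
$$

When $\sum_q|\xi_q|<\theta$, the total displacement is less than $r$. So $\Psi_m$ is holomorphic and bounded by $r$ on that set.

Let $C_\alpha$ be the Taylor coefficient of $\xi_1^{\alpha_1}\cdots\xi_m^{\alpha_m}$ in $\Psi_m$, and let $k=|\alpha|$. Cauchy's estimate on the polydisc of radius $\theta/m$ gives

$$
\|C_\alpha\|\le r(k/\theta)^k. \tag{11}
$$

Setting a variable to zero deletes the corresponding map, because $T(0,x)=x$. The coefficient of $t^k$ in $\Psi_L(th_1,\dots,th_L)$ is therefore

$$
\sum_{|\alpha|=k}M_\alpha C_\alpha.
$$

Write $1^k=(1,\dots,1)$, and let $\mathcal L$ denote differentiation along $V$. The chain rule gives $C_{1^k}=(\mathcal L^k\mathrm{id})(y)$. Hence the coefficient of $t^k$ in $\Phi_t(y)-y$ is $C_{1^k}/k!$.

Let $\delta=(2p)^{-p}$. The multinomial formula gives

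$$
\frac1{k!}=\frac{(\sum_jh_j)^k}{k!}=\sum_{|\alpha|=k}\frac{M_\alpha}{\alpha_1!\cdots\alpha_m!}.
$$

There are $2^{k-1}$ sequences of weight $k$. For $k\le p$, Theorem 1 therefore implies

$$
\left|M_{1^k}-\frac1{k!}\right|+\sum_{|\alpha|=k,\ \alpha\ne1^k}|M_\alpha|\le2^k\delta.
$$

By (11), for $|t|\le\theta/80$ the two Taylor polynomials of degree $p$ differ by at most

$$
r\delta\sum_{k=1}^p(k/40)^k\le r\delta p^p=r2^{-p}.
$$

Both $\Psi_L(th)$ and $\Phi_t(y)-y$ are holomorphic and bounded by $r$ for $|t|<\theta/40$. For the first, this follows from $\sum_j|h_j|\le40$. For the second, it follows from $\|V\|\le G$ and Cauchy's existence theorem. At $|t|\le\theta/80$, each Taylor remainder is thus at most $r2^{-p}$. Adding the three errors proves the theorem. ∎

## Appendix C: Rate of Convergence

**Proof of Theorem 3.** Put $V=\partial_hT(0,\cdot)$. Along the gradient flow, strong convexity gives

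$$
\|x(t)-x^*\|\le Re^{-\mu t},\qquad
\operatorname{Re}\langle V'(x(t))e,e\rangle\le-\mu\|e\|^2\quad(e\in\mathbb C^d). \tag{12}
$$

For $\|e\|\le r/2$, Cauchy's estimates give

$$
\|V(x(t)+e)-V(x(t))-V'(x(t))e\|\le\frac{2G}{r^2}\|e\|^2.
$$

Consequently, if $e(t)$ is the difference between another complex solution and $x(t)$, then

$$
\frac12\frac{d}{dt}\|e\|^2\le-\mu\|e\|^2\left(1-\frac{2\kappa\|e\|}{r}\right).
$$

A difference smaller than $r/(2\kappa)$ therefore never increases.

Let $y_b$ be the model after $b$ blocks, and put $\Delta=(3r/2)2^{-p}$. By (2),

$$
\nu\Delta\le\frac{\varepsilon}{4\kappa}\le\frac r{4\kappa}.
$$

We claim that $\|y_b-x(b\tau)\|\le b\Delta$ for $b\le\nu$. This holds at $b=0$. If it holds at $b<\nu$, the ball of radius $r/2$ about $y_b$ lies in $\mathcal U$. Theorem 2, with that radius, gives $\|y_{b+1}-\Phi_\tau(y_b)\|\le\Delta$. The differential inequality gives $\|\Phi_\tau(y_b)-x((b+1)\tau)\|\le b\Delta$. This proves the claim.

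Since $\mu\tau=1/(160\kappa)$,

$$
\|y_\nu-x^*\|\le\nu\Delta+Re^{-\mu\nu\tau}\le\frac\varepsilon4+\frac\varepsilon2.
$$

The algorithm uses $\nu L=O(\nu p^9)$ cycles, and $p=O(\log(2\kappa R/\varepsilon))$.

The argument used only (12) and Assumption 1(b). For (3), the trajectory lies in $\mathbb C^d$, the local gradients are complex affine, and $V'=-\frac1n\sum_iF_i^\top F_i$. Both properties hold, with $G$ a bound on the local gradients within distance $2r$ of the trajectory. ∎

## Appendix D: The Limit of Real Codes

**Proof of Theorem 4.** For a client $j$, set $c_j=1$ and $c_i=-1/(n-1)$ for $i\ne j$. For $|\xi|\le1/2$, define

$$
f_i(v_1,v_2)=\tfrac12v_1^2+v_2^2-\xi c_i(v_1+v_1v_2).
$$

These losses satisfy the stated bounds, and their mean has minimizer $0$. Let $\varepsilon$ be the maximum of $\|x_K\|$ over $j$, $\xi$ and $x_0\in\{(0,0),(0,1)\}$. We may assume $\varepsilon\le1/(8nK)$, since otherwise the theorem already holds.

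Put

$$
\beta_t=\frac1n\sum_iB_{t,i},\qquad
\delta_t=\frac1n\sum_ic_iB_{t,i},\qquad
W_t=\prod_{l=t+1}^K(1-2\beta_l).
$$

By hypothesis, $W_t\ge0$.

*Choosing the client.* Taking $\xi=0$ and $x_0=(0,1)$ gives $W_0\le\varepsilon<1/2$. Let $t_0$ be the largest index with $W_{t_0}<1/2$. Then $W_t\ge1/2$ for $t>t_0$. With $\beta_t^+=\max(\beta_t,0)$,

$$
\frac12>W_{t_0}\ge1-2\sum_{t>t_0}\beta_t^+.
$$

Every row has a zero, so some client $j$ satisfies

$$
\sum_{t>t_0:\ B_{t,j}=0}\beta_t^+\ge\frac1{4n}. \tag{13}
$$

Fix this client, and take $x_0=0$.

*A positive quantity.* The coordinates of $x_t$ are polynomials in $\xi$ of degree at most $t$. They have the form

$$
x_t=\big(\xi y_t+O(\xi^2),\ \ \xi^2u_t+O(\xi^3)\big),
$$

where $y_0=u_0=0$ and

$$
y_t=(1-\beta_t)y_{t-1}+\delta_t,\qquad
u_t=(1-2\beta_t)u_{t-1}+\delta_ty_{t-1}.
$$

For $Q_t=y_t^2-2u_t$, direct expansion gives

$$
Q_t=(1-2\beta_t)Q_{t-1}+(y_t-y_{t-1})^2.
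$$

Hence

$$
Q_K=\sum_{t=1}^KW_t(y_t-y_{t-1})^2. \tag{14}
$$

Every term is nonnegative because the code is real.

*Upper bound.* Bernstein's inequality states that $\|S'\|_\infty\le K\|S\|_\infty$ for a trigonometric polynomial $S$ of degree at most $K$. Substitute $\xi=\frac12\sin\vartheta$ into $x_K$. Applying the inequality once to the first coordinate and twice to the second gives

$$
|y_K|\le2K\varepsilon\le\frac1{4n},\qquad |2u_K|\le4K^2\varepsilon.
$$

Thus $Q_K\le8K^2\varepsilon$.

*Lower bound.* Let $A=\sum_{t>t_0}|y_t-y_{t-1}|$. If $A\le1/(4n)$, then $|y_t|\le1/(2n)$ for $t_0\le t\le K$. In a round $t>t_0$ from which client $j$ is absent, $\delta_t=-\beta_t/(n-1)$, so

$$
|y_t-y_{t-1}|=|\beta_t|\left|y_{t-1}+\frac1{n-1}\right|\ge\frac{|\beta_t|}{2n}.
$$

By (13), $A\ge1/(8n^2)$. The same bound holds trivially if $A>1/(4n)$.

Equation (14) and the Cauchy–Schwarz inequality now give

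$$
8K^2\varepsilon\ge Q_K\ge\frac{A^2}{2K}\ge\frac1{128n^4K}.
$$

Therefore $\varepsilon\ge1/(1024n^4K^3)$. ∎
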